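# On the stability of the projective stochastic-gradient method: Hölder exponents for well-posed nonlinear systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Rabelo, Saporito, Leitão and Madureira proposed the projective stochastic-gradient (pSGD) method for nonlinear systems that satisfy the tangential cone condition. Their semi-convergence theorem states that, as the noise level $\delta$ tends to zero, the stopped iterates approach in mean square the solution reached with exact data.

We study the best rate in this theorem for well-posed systems. The derivatives are assumed to be Lipschitz continuous. At the solutions they share a null space, and on its orthogonal complement they have condition number at most $\kappa$. Let $\omega=\theta(1-\eta)$, where $\theta$ is a constant relaxation parameter and $\eta$ is the cone constant. For $1\le\omega<2$ we determine the optimal worst-case Hölder exponent, and for $0<\omega<1$ we bound it from both sides. For each fixed $\omega$ it is of order $\kappa^{-2}$. The lower bounds on the error come from finite dimensional rational systems and hold for every stopping rule.

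For $\omega=1$, the rate $O(\delta)$ is guaranteed if $\kappa<(9+6\sqrt3)^{1/4}\approx2.10$, and it can fail for every $\kappa$ above this number. For a single equation the threshold is $1+\sqrt2$. A small constant stepsize gives $O(\delta)$ for all $\kappa$.

**Keywords.** Nonlinear equations; SGD method; Projective method; Stability; Lower bounds.

**AMS Classification:** 65J20, 47J06.

## 1 Introduction

This article examines how far the stability and semi-convergence results of Rabelo et al. [13, Theorems 3.9 and 3.11] can be made quantitative.

### The problem under consideration

Let $X,Y$ be real Hilbert spaces. We consider the system
$$F_i(x)=y_i,\qquad i=0,\dots,N-1,\tag{1}$$
with data satisfying $\|y_i^\delta-y_i\|\le\delta$. For a point $x$ and an index $i$, put $r=F_i(x)-y_i^\delta$ and $g=F_i'(x)^*r$. The pSGD step of [13] is
$$x^+=x-\lambda g,\qquad \lambda=\begin{cases}\theta\,p^\delta(\|r\|)/\|g\|^2,&\|g\|>\gamma\delta,\\0,&\text{otherwise,}\end{cases}\tag{2}$$
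where $p^\delta(t)=t((1-\eta)t-(1+\eta)\delta)$. We call the step *active* if $\|g\|>\gamma\delta$.

Starting from $x_0$ and using independent uniform indices $I_k$, one obtains iterates $x_k^\delta$. Exact data, $\delta=0$ and the same indices give iterates $x_k$, whose limit is a possibly random solution $x^*$. Theorem 3.11 of [13] states that
$$\mathbb E\|x^\delta_{k^*(\delta)}-x^*\|^2\to0\qquad\text{if }\delta\to0\text{ and }k^*(\delta)\to\infty.\tag{3}$$

We ask for the rate in (3) when the system is well posed but has many solutions. The distance to the solution set then drops to $O(\delta)$ in logarithmically many steps. The difficulty is that the noise also influences *which* solution is approached.

### The exponents

Let $\kappa\ge1$ bound the condition numbers, as specified in (A5) below, and let $\omega=\theta(1-\eta)$. For $1\le t\le\kappa^2$ define
$$\chi(t)=\Big(1-\frac{\omega(2-\omega)t^2}{(\kappa^2+1)t-\kappa^2}\Big)^{1/2},\qquad \chi_1(t)=1-\frac t{\kappa^2},$$
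$$\ell(t)=\max\{1,\omega t-1\},\qquad L(t)=\max\{1,\omega t-1+2(1-\omega)_+\}.$$
Both $\chi$ and $\chi_1$ take values in $[0,1)$. Set
$$\beta=\max_t\frac{\log\ell(t)}{\log(1/\chi(t))},\qquad \beta^+=\max_t\frac{\log L(t)}{\log(1/\chi(t))},\qquad \beta_1=\max_t\frac{\log\ell(t)}{\log(1/\chi_1(t))}.\tag{4}$$
A quotient with infinite denominator is read as $0$. We use $\beta_1$ only for $\omega=1$.

Under the assumptions of Section 2.1, we prove that the optimal exponent $\alpha\le1$ for the root mean square error in (3) satisfies
$$\min\Big\{1,\frac2{1+\beta^+}\Big\}\le\alpha\le\min\Big\{1,\frac2{1+\beta}\Big\}.\tag{5}$$
The two sides coincide for $\omega\ge1$. For the choice $\theta=1$, which is used in most experiments of [13], their difference tends to zero as $\eta\to0$. As an illustration, $\omega=1$ and $\kappa=10$ give $\alpha\approx0.045$.

For one equation and $\omega=1$, the optimal exponent is $\min\{1,2/(1+\beta_1)\}$. It is strictly larger than $\alpha$ whenever $\alpha<1$.

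### Related work

- **Projective stepsizes.** The step (2) goes back to the projective Landweber method [8] and to its stochastic version for linear systems [12]. For $\delta=0$ it is a relaxed minimal error step [10], known in optimization as the stochastic Polyak step [9].
- **Convergence rates.** Rates under source conditions are known for the Landweber method [4], for SGD with prescribed stepsizes [5], and for stochastic mirror descent [6, 7]. The rate analysis in [7] leaves out the adaptive stepsizes considered there. The nonlinear rate results of [4, 5] assume a factorization of the derivative that rules out motion along the solution set.
- **Sensitivity of adaptive steps.** Instability of steepest descent and conjugate gradients for ill-posed linear problems is shown in [2]. Chaotic behavior of fast gradient methods is studied in [14]. For consistent, well-posed linear problems such sensitivity does not affect the limit.
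- **Limit maps.** For smooth iterations that contract towards a manifold of fixed points, the limit depends differentiably on the starting point [3]. The map (2) is in general not differentiable at the solutions. Obtaining a Hölder exponent by comparing expansion with contraction is a standard idea in dynamics, see e.g. [11].

We also use the argument behind Kantorovich's inequality and the classical two-step structure of steepest descent [1]. We know of no earlier determination of the exponent in (3).

### Outline of the article

Section 2 contains the assumptions and the basic estimates. Upper bounds on the error are proved in Section 3. The examples are constructed in Section 4, where (5) and its consequences are also derived. Section 5 collects the conclusions, and Appendix A proves an auxiliary lemma.

## 2 The setting

### 2.1 Main assumptions

Let $B_\rho(x_0)$ be an open ball on which all $F_i$ are defined.

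**(A1)** On this ball each $F_i$ is Fréchet differentiable, $\|F_i'\|\le C$, and $F_i'$ is Lipschitz continuous.

**(A2)** For some $\eta\in(0,1)$, all $i$ and all $x,\bar x\in B_\rho(x_0)$,
$$\|F_i(\bar x)-F_i(x)-F_i'(x)(\bar x-x)\|\le\eta\|F_i(\bar x)-F_i(x)\|.$$

**(A3)** System (1) has a solution $\hat x\in B_{\rho/2}(x_0)$.

**(A4)** $\theta\in(0,2)$ and $\gamma>C(1+\eta)/(1-\eta)$.

**(A5)** There is a closed subspace $E\ne X$ such that, for every $i$ and every solution $z\in B_\rho(x_0)$, the operator $A=F_i'(z)$ has null space $E$ and
$$\|A\|\,\|u\|\le\kappa\|Au\|\qquad\text{for all }u\in E^\perp.$$

We have added Lipschitz continuity and (A5) to the hypotheses of [13], and we take $\theta$ constant and the noise levels equal. Under (A5), each equation alone determines the solution set. This restricts the upper bounds and makes the lower bounds stronger.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the system and on the parameters. They never depend on $\delta$, the noisy data, the iteration number or the index sequence.

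Let $D\subset B_\rho(x_0)$ be the closed ball with center $\hat x$ and radius $\|x_0-\hat x\|$. We decompose points as
$$x=\hat x+s+u,\qquad s\in E,\quad u\in E^\perp,$$
and use the corresponding notation $s_k^\delta$, $u_k^\delta$, $s^+$, $u^+$ and so on. Assumption (A2) gives
$$(1-\eta)\|F_i(x)-y_i\|\le\|F_i'(\hat x)u\|\le(1+\eta)\|F_i(x)-y_i\|.$$
Hence, on $B_\rho(x_0)$,
$$\|F_i(x)-y_i\|\asymp\|u\|.\tag{6}$$
In particular, for $x\in D$ the point $\hat x+s\in D$ is a solution. Differentiating (6) at a solution $z$ shows that $\|F_i'(z)u\|\asymp\|u\|$ on $E^\perp$, uniformly in $z$.

### 2.2 Properties of a single step

**Lemma 2.1.** *Let (A1)–(A5) hold. There is $q\in(0,1)$ with the following properties for all $x\in D$ and $\delta\ge0$. The point $x^+$ lies in $D$. An inactive step occurs only if $\|u\|\lesssim\delta$. For an active step,*
$$\delta\lesssim\|u\|\asymp\|r\|\asymp\|g\|,\qquad\lambda\asymp1,\qquad\|u^+\|\le q\|u\|,\qquad\|s^+-s\|\lesssim\|u\|^2.$$

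*Proof.* Put $J=F_i'(x)$ and $p=p^\delta(\|r\|)$. For each solution $z$, (A2) gives $\|r-J(x-z)\|\le\eta\|r\|+(1+\eta)\delta$. As in [13], this yields
$$\langle g,x-z\rangle\ge p,\qquad\|x^+-z\|^2\le\|x-z\|^2-(2-\theta)\lambda p.\tag{7}$$

If $\|r\|\le\gamma\delta/C$, the step is inactive, and $\|u\|\lesssim\delta$ by (6).

Otherwise $p\ge c_1\|r\|^2$, where $c_1=1-\eta-(1+\eta)C/\gamma>0$. Since $C/\gamma<1$, (6) gives $\|r\|\asymp\|u\|$. Taking $z=\hat x+s$ in (7), we get $p\le\|g\|\|u\|$, and so $\|g\|\asymp\|u\|$. Thus an inactive step again forces $\|u\|\lesssim\delta$, while an active step has $\lambda\asymp1$.

Now (7) with $z=\hat x$ shows that $x^+\in D$, and (7) with $z=\hat x+s$ gives the contraction of $u$. Finally, let $P_E$ be the orthogonal projection onto $E$. Since $F_i'(\hat x+s)P_E=0$, we have
$$s^+-s=-\lambda(JP_E)^*r,\qquad\|JP_E\|\lesssim\|u\|.\tag{8}$$
This proves the last estimate. ∎

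Summing geometric series gives the following consequence.

**Corollary 2.2.** *Under (A1)–(A5), every index sequence satisfies*
$$\|u_k^\delta\|\lesssim q^k+\delta,\qquad\|s_k^\delta-s_j^\delta\|\lesssim\|u_j^\delta\|^2\quad(k\ge j).$$
*For $0<\delta<1/2$ there are $O(\log(1/\delta))$ active steps. For $\delta=0$ the iterates converge to a solution $x^*=\hat x+s^*$.*

**Remark 2.3 (Linear systems).** If every $F_i'(x)$ vanishes on $E$, then (8) shows that $s_k^\delta$ is constant. Hence $\|x_k^\delta-x^*\|\lesssim q^k+\delta$. The loss found below therefore needs both nonlinearity and nonuniqueness.

## 3 Stability analysis

### 3.1 The linearized step

Fix $i$ and $x\in D$ with $u\neq0$. Put
$$A=F_i'(\hat x+s),\qquad B=A^*A/\|A\|^2,\qquad\mu=\kappa^{-2}.$$
Then $B=0$ on $E$ and $\mu I\le B\le I$ on $E^\perp$. The exact data step for the linearized equation is
$$G(e)=e-\omega\frac{\langle Be,e\rangle}{\|Be\|^2}Be.$$
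Write $m_j=\langle B^ju,u\rangle$, and set $t=m_1/m_2\in[1,\kappa^2]$ and $V=tm_1\asymp\|u\|^2$.

The number $t$ controls both the contraction of the error and the expansion of perturbations.

**Lemma 3.1.**

*(i) $\|G(u)\|\le\chi(t)\|u\|$, with equality if the spectrum of $B$ on $E^\perp$ lies in $\{\mu,1\}$.*

*(ii) $\|G'(u)\|\le L(t)$.*

*(iii) Let $\omega=1$ and $\bar u=G(u)\ne0$. The quantities $\bar t,\bar V$ belonging to $\bar u$ satisfy $\bar V\le\chi_1(t)\chi_1(\bar t)V$.*

*Proof.* (i) We have $\|G(u)\|^2=m_0-\omega(2-\omega)tm_1$. The inequality $\langle(I-B)(B-\mu I)u,u\rangle\ge0$ reads
$$\mu m_0\le(1+\mu-1/t)\,m_1.$$
It is an equality for the stated spectrum. Substitution gives (i).

(ii) Let $\Pi$ be the orthogonal projection onto the span of $Bu$. Differentiation yields
$$G'(u)=I-2\omega\Pi-\omega t(I-2\Pi)B=(I-2\Pi)H,\qquad H:=I+2(\omega-1)\Pi-\omega tB.$$
The first factor is a reflection, and $H$ is self-adjoint. By Cauchy–Schwarz,
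$$\langle\Pi h,h\rangle=\langle Bu,h\rangle^2/m_2\le t\langle Bh,h\rangle.$$
Hence $H\le I+(\omega-2)\Pi\le I$. Also $H\ge(1-\omega t-2(1-\omega)_+)I$. This proves (ii).

(iii) The form $[e,f]=\langle B(B-\mu I)e,f\rangle$ is positive semidefinite. From $\bar u=u-tBu$ and $\langle Bu,\bar u\rangle=0$ we obtain
$$[u,\bar u]=-\bar m_1/t,\qquad[u,u]=m_1\chi_1(t)/t,\qquad[\bar u,\bar u]=\bar m_1\chi_1(\bar t)/\bar t.$$
The Cauchy–Schwarz inequality for this form gives (iii). ∎

### 3.2 The noisy data case

**Lemma 3.2.** *Let (A1)–(A5) hold. Let $x^+$ be the exact data step from $x\in D$, where $u\ne0$. Then*
$$u^+=G(u)+O(\|u\|^2).\tag{9}$$
*Let $\tilde x^+$ be the noisy step from $\tilde x\in D$ with the same index, and put $\Delta=\|\tilde x-x\|$. For each $\varepsilon>0$ there is $\zeta>0$ such that $\Delta+\delta\le\zeta\|u\|$ implies*
$$\|\tilde x^+-x^+\|\le\big(L(t)+\varepsilon+O(\|u\|)\big)\Delta+O(\delta),\tag{10}$$
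$$\|\tilde s^+-s^+\|\le\|\tilde s-s\|+O\big(\|u\|(\Delta+\delta)\big).\tag{11}$$

*Proof.* Let $J,r$ and $\tilde J,\tilde r$ be the derivatives and residuals in the two steps, and put $h=\tilde x-x$. For small $\zeta$, both steps are active by Lemma 2.1. By (A1),
$$J=A+O(\|u\|),\qquad r=Au+O(\|u\|^2),$$
$$\tilde J-J=O(\Delta),\qquad\tilde r-r=Ah+O(\|u\|\Delta+\delta).$$
With $\Phi(J,r)=\omega\|r\|^2J^*r/\|J^*r\|^2$, the steps are
$$x^+=x-\Phi(J,r),\qquad\tilde x^+=\tilde x-\Phi(\tilde J,\tilde r)+O(\delta).$$

The map $\Phi$ is homogeneous of degree one in $r$. The pairs $(J,r/\|u\|)$ and $(A,Au/\|u\|)$ lie in a fixed bounded set on which the denominator of $\Phi$ is bounded below. The first two derivatives of $\Phi$ are bounded on a uniform neighborhood of that set. The two pairs are at distance $O(\|u\|)$, so
$$\Phi(J,r)=\Phi(A,Au)+O(\|u\|^2),\qquad\partial_r\Phi(J,r)=\partial_r\Phi(A,Au)+O(\|u\|).$$
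For small $\|u\|$ this follows from the mean value theorem, and otherwise from boundedness. Since $G(e)=e-\Phi(A,Ae)$, we obtain (9).

The pair $(\tilde J,\tilde r/\|u\|)$ lies within $O((\Delta+\delta)/\|u\|)=O(\zeta)$ of $(J,r/\|u\|)$. Taylor's formula therefore gives
$$\tilde x^+-x^+=G'(u)h+O\big((\|u\|+\zeta)\Delta+\delta\big).$$
Now (10) follows from Lemma 3.1(ii).

For the same reason, the two stepsizes differ by $O((\Delta+\delta)/\|u\|)$. Comparing the three factors of $\lambda(JP_E)^*r$ in (8) one at a time proves (11). ∎

**Theorem 3.3 (Hölder stability).** *Let (A1)–(A5) hold, and let $0<a\le1$ satisfy $a<2/(1+\beta^+)$. Then*
$$\|x_k^\delta-x^*\|\lesssim\delta^a+q^k$$
*for all $k$, all $\delta\in(0,1)$, all admissible data and every index sequence. If $N=1$ and $\omega=1$, then $\beta^+$ may be replaced by $\beta_1$.*

*Proof.* Let $(\chi_*,\beta_*)$ denote $(\chi,\beta^+)$ in the general case and $(\chi_1,\beta_1)$ in the special case. Choose $b>\beta_*$ with $b\ne1$ and $a\le2/(1+b)$. By (4), $\max_tL(t)\chi_*(t)^b<1$. Hence there are $\varepsilon>0$ and $q_1<1$ with
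$$(L(t)+2\varepsilon)(\chi_*(t)+\varepsilon)^b\le q_1\qquad(1\le t\le\kappa^2).\tag{12}$$
Let $B_k,t_k,V_k$ belong to the exact iterate $x_k$ and the index $I_k$. Write $c_k=\chi_*(t_k)+\varepsilon$.

*Step 1. There are a constant $k_0$ and numbers $U_k\asymp\|u_k\|$ such that $U_{k+1}\le c_kU_k$ whenever $k\ge k_0$ and $u_{k+1}\neq0$.*

In the general case take $U_k=\|u_k\|$, and use (9), Lemma 3.1(i) and $\|u_k\|\lesssim q^k$.

In the special case take $U_k=(V_k/c_k)^{1/2}$. We must show that $V_{k+1}\le c_kc_{k+1}V_k$. This is clear if $V_{k+1}\le\varepsilon^2V_k$. Otherwise $\|u_{k+1}\|\gtrsim\varepsilon\|u_k\|$, so the relative error in (9) is $O(\|u_k\|/\varepsilon)$. As there is only one equation, $B_{k+1}=B_k+O(\|u_k\|^2)$. For large $k$, Lemma 3.1(iii) now gives
$$V_{k+1}/V_k\le\chi_1(t_k)\chi_1(t_{k+1})+O(\|u_k\|/\varepsilon)\le c_kc_{k+1}.$$

*Step 2. Growth of the perturbation.* Put $\Delta_k=\|x_k^\delta-x_k\|$ and $\sigma=\delta^{1/(1+b)}$. Let $K$ be the first index with $\|u_K\|\le R\sigma$, where $R$ is a large constant. We claim that
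$$\Delta_k+\delta\le M\delta\|u_k\|^{-b}\qquad(k<K),\tag{13}$$
with $M$ independent of $R$.

Set $W_k=\Delta_kU_k^b$, so that $W_0=0$. As long as $k+1<K$ and $\Delta_k+\delta\le\zeta\|u_k\|$, estimates (10), (12) and Step 1 give
$$W_{k+1}\lesssim W_k+\delta\quad(k<k_0),\qquad W_{k+1}\le q_1W_k+O(\delta)\quad(k\ge k_0).$$
Here $k_0$ has been enlarged so that the term $O(\|u_k\|)$ in (10) is at most $\varepsilon$. These recursions bound $W_k$ by a fixed multiple of $\delta$, which determines $M$.

In turn, (13) implies $\Delta_k+\delta\le MR^{-1-b}\|u_k\|$. Choosing $R$ with $MR^{-1-b}\le\zeta$ closes the induction.

*Step 3. Motion along the solution set.* The norms $\|u_j\|$ decrease geometrically and exceed $R\sigma$ for $j<K$. Thus (11) and (13) give
$$\|s_k^\delta-s_k\|\lesssim\delta\sum_{j<K}\|u_j\|^{1-b}\lesssim\delta+\delta\sigma^{1-b}=\delta+\sigma^2\qquad(k\le K).$$
If $K\geq1$, then (10) and (13) also give $\Delta_K\lesssim\delta\sigma^{-b}=\sigma$. If $K=0$, then $\Delta_K=0$. In both cases $\|u_K\|+\|u_K^\delta\|\lesssim\sigma$.

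By Corollary 2.2, both $s_k$ and $s_k^\delta$ move by $O(\sigma^2)$ after time $K$. Consequently, for every $k$,
$$\|x_k^\delta-x^*\|\le\|u_k^\delta\|+\|s_k^\delta-s_k\|+\|s_k-s^*\|\lesssim q^k+\delta+\delta^{2/(1+b)}.\qquad∎$$

The next result shows that any loss is caused by the adaptive stepsize.

**Proposition 3.4 (Constant stepsize).** *Let (A1)–(A5) hold. In every active step, replace $\lambda$ by a constant $\lambda_0\in(0,c_1/C^2]$. The resulting iterates and their exact data limit satisfy $\|x_k^\delta-x^*\|\lesssim\delta+q^k$ for some $q<1$, whatever the value of $\kappa$.*

*Proof.* In an active step $\lambda_0\|g\|^2\le p^\delta(\|r\|)$. Thus (7) holds with $1$ in place of $2-\theta$, and Lemma 2.1 remains valid. Lemma 3.2 holds with $\Phi(J,r)=\lambda_0J^*r$ and $G=I-\lambda_0A^*A$, so $L$ can be replaced by $1$. Repeat the last proof with $U_k=\|u_k\|$, $\chi_*\equiv q$ and $b=1/2$. ∎

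In finite dimensions, some Hölder rate holds even without (A5).

**Proposition 3.5.** *Let $\dim X<\infty$ and let (A1)–(A4) hold. There are $a,M>0$ such that $\mathbb E\|x_k^\delta-x^*\|^2\lesssim\delta^{2a}$ for $0<\delta<1/2$ and $k\ge M\log(1/\delta)$.*

*Proof.* Let $E_i$ be the null space of $F_i'(\hat x)$. By (A2),
$$\|F_i(x)-y_i\|\asymp\operatorname{dist}(x,\hat x+E_i).$$
Hence each nonconstant equation, taken alone, satisfies (A5) with $E=E_i$ and some $\kappa$. Constant equations produce no motion.

Apply Lemmas 2.1 and 3.2 to the sampled equation. If $\Delta_k+\delta\le\zeta\|u\|$, we use (10). Otherwise both steps have length $O(\Delta_k+\delta)$. In either case $\Delta_{k+1}\lesssim\Delta_k+\delta$, so $\Delta_k\le M_1^k\delta$ for some $M_1>1$.

Let $d_k$ be the distance from $x_k$ to $\hat x+\bigcap_iE_i$. Since $\sum_i\|F_i(x_k)-y_i\|^2\gtrsim d_k^2$, (7) gives $\mathbb E d_k^2\lesssim q_2^k$ with $q_2<1$. Applying (7) to the solution nearest to $x_j$ shows that $x^*$ exists almost surely, and that
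$$\|x_k^\delta-x^*\|\le\Delta_j+2d_j\qquad(k\ge j).$$
Take $j=\lfloor\log(1/\delta)/(2\log M_1)\rfloor$. ∎

## 4 Examples with slow semi-convergence

**Theorem 4.1 (Lower bound).** *Let $\eta\in(0,1)$, $\theta\in(0,2)$, $\gamma>(1+\eta)/(1-\eta)$ and $\kappa$ be given. Suppose that $2/(1+\beta)<a<1$. There is a finite dimensional system with rational $F_i$, satisfying (A1)–(A5), with the following properties.*

*(i) With exact data, pSGD converges for every index sequence to the solution $x^*$ nearest to $x_0$.*

*(ii) For every sufficiently small $\delta>0$ there are admissible data such that*
$$\mathbb E\Big[\inf_{k\ge0}\|x_k^\delta-x^*\|^2\Big]\ge\delta^{2a}.$$

*If $\omega=1$ and $2/(1+\beta_1)<a<1$, the same holds for a system with $N=1$, $X=\mathbb R^4$ and $Y=\mathbb R^3$.*

The unknown has three components. The first keeps the stepsize near a prescribed value. The second is excited only by the noise, and this stepsize amplifies it. The third runs along the solution set and accumulates the square of the second.

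### 4.1 A system of many equations

We need projections that split any given vector in nearly the same proportion. The proof of the next lemma is in Appendix A.

**Lemma 4.2.** *For $p,\varepsilon\in(0,1)$ there are $n,N$ and orthogonal projections $P_0,\dots,P_{N-1}$ on $\mathbb R^n$ such that, for every $v\in\mathbb R^n$, at least $(1-\varepsilon)N$ indices satisfy*
$$\big|\|P_iv\|^2-p\|v\|^2\big|\le\varepsilon\|v\|^2.$$

We call these indices *good for $v$*.

*Proof of Theorem 4.1, general case.*

*Step 1. Construction.* By (4) and continuity, there is $t\in(1,\kappa^2)$ such that $\ell:=\omega t-1>1$, $\chi:=\chi(t)\in(0,1)$, and
$$a_0:=\frac{2\log(1/\chi)}{\log(\ell/\chi)}<a.$$
Choose $p\in(0,1)$ with
$$\frac{p+\mu(1-p)}{p+\mu^2(1-p)}=t.$$
Let $\varepsilon>0$ be small. Constants in $O(\varepsilon)$ below depend only on $\eta,\theta,\gamma,\kappa,t$. Take the projections from Lemma 4.2 and put $A_i=P_i+\kappa^{-1}(I-P_i)$. For $x=(v,w,s)\in\mathbb R^n\times\mathbb R\times\mathbb R$ define
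$$F_i(x)=(A_iv,\varphi(x)),\qquad\varphi(x)=\frac w{\psi(s)},\qquad\psi(s)=1+\varepsilon(s+3).\tag{14}$$
Let $y_i=0$ and $\rho=3$, and let $x_0=(v_0,0,0)$ with $\|v_0\|=1$.

On $B_3(x_0)$ we have $1<\psi<1+6\varepsilon$ and $\|\nabla\varphi\|=1+O(\varepsilon)$. Direct calculation gives
$$\varphi'(x)(\bar x-x)=\frac{\psi(\bar s)}{\psi(s)}\big(\varphi(\bar x)-\varphi(x)\big).\tag{15}$$
Hence (A2) holds once $6\varepsilon\le\eta$. For small $\varepsilon$, (A1) and (A4) hold with $C=1+O(\varepsilon)$, and (A3) holds with $\hat x=0$.

The solutions are the points $(0,0,s)$. There the null space of $F_i'$ is the $s$-axis, and the nonzero singular values belong to $\{1,\kappa^{-1},1/\psi(s)\}$. This gives (A5) once $1+6\varepsilon\le\kappa$.

With exact data, $w$ and $s$ remain zero. Thus $x^*=0$, which proves (i).

*Step 2. Amplification of the noise.* Take $y_i^\delta=(0,-\delta)$, and let $\xi=\varphi(x)+\delta$ be the last component of the residual. We omit the superscript $\delta$ from the components of the noisy iterates. Initially $\xi_0=\delta$. By (2) and (15),
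$$v^+=v-\lambda A_i^2v,\qquad\xi^+=\Big(1-\lambda\frac{\psi(s)}{\psi(s^+)}\|\nabla\varphi\|^2\Big)\xi,\qquad s^+=s+\frac{\lambda\varepsilon}{\psi(s)}\,\xi(\xi-\delta).\tag{16}$$

Suppose that $\delta\le|\xi|\le\varepsilon\|v\|$. Then $\|g\|\ge\mu\|v\|\ge\mu\delta/\varepsilon$, so the step is active for small $\varepsilon$. Moreover,
$$\lambda=\omega\frac{\|A_iv\|^2}{\|A_i^2v\|^2}+O\Big(\frac{|\xi|}{\|v\|}\Big),\tag{17}$$
with a constant independent of $\varepsilon$, $n$ and $N$.

If also $i$ is good for $v$, then $\lambda=\omega t+O(\varepsilon)$. By (16) and the equality case of Lemma 3.1(i),
$$\ell_-\le\frac{|\xi^+|}{|\xi|}\le\ell_+,\qquad\chi_-\le\frac{\|v^+\|}{\|v\|}\le\chi_+,\tag{18}$$
where $\ell_\pm=\ell+O(\varepsilon)$ and $\chi_\pm=\chi+O(\varepsilon)$. We may assume that $0<\chi_-\le\chi_+<1<\ell_-$.

Put
$$K_\delta=\Big\lceil\frac{\log(1/\delta)}{\log(\ell_-/\chi_+)}\Big\rceil,\qquad Z=\chi_-^{K_\delta}.$$
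Then $Z^2\asymp\delta^{a_1}$, where $a_1=a_0+O(\varepsilon)<1$.

Let $\Omega_\delta$ be the event that $I_k$ is good for $v_k$ for all $k<K_\delta$. Since $I_k$ is independent of the past,
$$\mathbb P(\Omega_\delta)\ge(1-\varepsilon)^{K_\delta}\gtrsim\delta^{O(\varepsilon)}.$$
We work on this event, with $\delta<\varepsilon$. Let $K$ be the first index with $|\xi_K|>\varepsilon\|v_K\|$. Induction using (18) gives $1\le K\le K_\delta$ and
$$\|v_k\|\ge Z\quad(k\le K),\qquad|\xi_{K-1}|\ge\varepsilon Z/\ell_+.\tag{19}$$

*Step 3. The displacement persists.* Keep $\varepsilon$ fixed and let $\delta$ be small. By (19), $|\xi_{K-1}|\ge2\delta$. Hence (16) gives $s_K-s_{K-1}\gtrsim Z^2$.

In every other step, $\xi(\xi-\delta)\ge-\delta^2/4$. By Lemma 2.1 and Corollary 2.2, the stepsizes are bounded and only $O(\log(1/\delta))$ steps are active. Thus all decreases of $s$ add up to $O(\delta^2\log(1/\delta))=o(Z^2)$.

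It follows that $s_k\gtrsim Z^2$ for all $k\ge K$, whatever the later indices are. For $k<K$, (19) gives $\|v_k\|\ge Z\ge Z^2$. Therefore
$$\mathbb E\Big[\inf_k\|x_k^\delta-x^*\|^2\Big]\gtrsim\mathbb P(\Omega_\delta)Z^4\gtrsim\delta^{2a_0+O(\varepsilon)}.$$
Choosing $\varepsilon$ so that the last exponent is smaller than $2a$ proves (ii). ∎

### 4.2 A single equation

*Proof of Theorem 4.1 for $N=1$ and $\omega=1$.* Choose $t\in(2,\kappa^2)$ such that $a_0<a$, now with $\ell=t-1$ and $\chi=1-\mu t$. Put $\nu=2/t-\mu\in(\mu,1)$, so that $1-\nu t=-\chi$.

Use (14) with $n=2$ and $A_0=\operatorname{diag}(\sqrt\nu,\sqrt\mu)$. The assumptions, assertion (i), and formulas (16) and (17) are verified as before. For $v=(v^{(1)},v^{(2)})$ put
$$\Lambda=\log\frac{\nu\,(v^{(1)})^2}{\mu\,(v^{(2)})^2},$$
and choose the unit vector $v_0$ with $\Lambda=0$. The main term of (17) is
$$\hat\lambda=\frac{e^\Lambda+1}{\nu e^\Lambda+\mu}=t+O(|\Lambda|),\qquad\text{and it satisfies}\qquad\frac{1-\hat\lambda\nu}{1-\hat\lambda\mu}=-e^{-\Lambda}.$$
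A step with stepsize $\hat\lambda$ therefore replaces $\Lambda$ by $-\Lambda$.

Consequently, there are $\Lambda_*,M>0$, independent of small $\varepsilon$, such that $|\Lambda|\le\Lambda_*$ and $\delta\le|\xi|\le\varepsilon\|v\|$ imply
$$|\Lambda^+|\le|\Lambda|+M\frac{|\xi|}{\|v\|},\qquad|\xi^+|\ge|\xi|,\qquad\frac{|\xi^+|}{\|v^+\|}\ge\ell\,\frac{|\xi|}{\|v\|}.$$
The last inequality holds because the actual growth factor is close to $\ell/\chi>\ell$.

By induction, $|\Lambda_k|\le M\varepsilon/(1-1/\ell)\le\Lambda_*$ up to the first index $K$ with $|\xi_K|>\varepsilon\|v_K\|$. Hence $\lambda=t+O(\varepsilon)$, and (18) holds for all $k<K$. The rest of the preceding proof applies, with $\mathbb P(\Omega_\delta)=1$. ∎

**Remark 4.3.** In both examples the noisy system is consistent, and its solution nearest to $x_0$ lies within $O(\delta)$ of $x^*$. Moreover, $x_0-x^*$ belongs to the range of every power of $F_i'(x^*)^*F_i'(x^*)$. The slow rate thus occurs for a stable problem that satisfies source conditions of all orders.

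### 4.3 The optimal exponent

Fix $\eta,\theta,\kappa$ and a stopping index with $k^*(\delta)/\log(1/\delta)\to\infty$. Let $\alpha$ be the supremum of all $a\in(0,1]$ such that every system satisfying (A1)–(A5) obeys
$$\sup_{y^\delta}\ \mathbb E\|x^\delta_{k^*(\delta)}-x^*\|^2=O(\delta^{2a}).$$
Define $\alpha_1$ in the same way for $N=1$.

**Corollary 4.4.**

*(i) The bounds (5) hold. In particular, $\alpha=\min\{1,2/(1+\beta)\}$ for $\omega\ge1$.*

*(ii) For each fixed $\omega\in(0,2)$, the product $\kappa^2\alpha$ stays between two positive constants as $\kappa\to\infty$.*

*(iii) For $\omega=1$ we have $\alpha_1=\min\{1,2/(1+\beta_1)\}$, and $\alpha<\alpha_1$ whenever $\alpha<1$.*

*(iv) For $\omega=1$, the rate $O(\delta)$ holds for all systems in the class if $\kappa^4<9+6\sqrt3$, and fails for some system if $\kappa^4>9+6\sqrt3$. For $N=1$ the corresponding threshold is $\kappa=1+\sqrt2$.*

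*Proof.* Assertion (i) and the formula in (iii) follow from Theorems 3.3 and 4.1.

For (ii), we use $\log L(t)\le\omega t$ and
$$2\log(1/\chi(t))\ge1-\chi(t)^2\ge\frac{\omega(2-\omega)t}{\kappa^2+1}.$$
These give $\beta^+\le2(\kappa^2+1)/(2-\omega)$. At $t=3/\omega$ we have $\ell=2$ and $1-\chi^2=O(\kappa^{-2})$. Thus $\beta$ is at least a positive multiple of $\kappa^2$ for large $\kappa$.

Now let $\omega=1$, so that
$$\chi(t)^2=\frac{(t-1)(\kappa^2-t)}{(\kappa^2+1)t-\kappa^2}.$$
For $2<t<\kappa^2$, the inequality $\chi(t)>\chi_1(t)$ reduces to $\kappa^2t(t-2)+t^2>0$, which is true. Hence $\beta>\beta_1$ whenever $\beta>0$. This completes (iii).

For (iv), write $z=t-1$. Only $z>1$ matters in (4). The condition $z\chi(t)<1$ is equivalent to
$$\kappa^2<\frac{z^3+1}{z(z-1)}.$$
The right side exceeds $z+1$, so the restriction $t\le\kappa^2$ can be dropped. With $y=z+1/z>2$, its square is
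$$\frac{(y+2)(y-1)^2}{y-2}.$$
This expression has its minimum $9+6\sqrt3$ at $y=1+\sqrt3$. Therefore $\beta<1$ below the stated threshold and $\beta>1$ above it.

Finally,
$$\max_t\,(t-1)\chi_1(t)=\frac{(\kappa^2-1)^2}{4\kappa^2},$$
which crosses $1$ at $\kappa=1+\sqrt2$. Theorems 3.3 and 4.1 now give (iv). ∎

## 5 Conclusions

For finite dimensional systems with Lipschitz derivatives and constant relaxation, the semi-convergence of pSGD has a Hölder rate (Proposition 3.5). No positive exponent is valid for all such systems, whatever the stopping rule (Theorem 4.1). Under (A5) the worst-case exponent is of order $\kappa^{-2}$, and it is given exactly by (4) and (5) when $\theta(1-\eta)\ge1$. A small constant stepsize avoids the loss (Proposition 3.4).

Two questions remain open. For $\theta(1-\eta)<1$ we have determined the order of the exponent but not its exact value. Also, our examples use particular initial guesses, so they do not describe the rate for a typical starting point.

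## A Appendix: Proof of Lemma 4.2

Let $P$ be the orthogonal projection onto a uniformly distributed subspace of $\mathbb R^n$ of dimension $m=\lfloor pn\rfloor$. For every unit vector $v$, the variable $\|Pv\|^2$ has the beta distribution with parameters $m/2$ and $(n-m)/2$. Its mean is $m/n$ and its variance is $2m(n-m)/(n^2(n+2))$. Thus, for large $n$,
$$\mathbb E\big(\|Pv\|^2-p\big)^2\le\frac1{2n}+\frac1{n^2}\le\frac{\varepsilon^3}2.$$

The functions $v\mapsto(\|Pv\|^2-p)^2$ form a bounded subset of a finite dimensional space of polynomials. By the law of large numbers, averages of independent copies converge almost surely to their expectation, uniformly on the unit sphere. Hence there are $P_0,\dots,P_{N-1}$ with
$$\frac1N\sum_{i=0}^{N-1}\big(\|P_iv\|^2-p\big)^2\le\varepsilon^3\qquad\text{whenever }\|v\|=1.$$
For each such $v$, at most $\varepsilon N$ terms exceed $\varepsilon^2$. The lemma follows by homogeneity. ∎
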